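# On the Existence of Cost Matrices with a Piecewise Affine Infinite-Horizon Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function of an infinite-horizon control problem with $\ell_1$ or $\ell_\infty$ stage cost can have infinitely many affine pieces near the origin. We ask for which plants some choice of the cost matrices avoids this. We consider constrained piecewise affine (PWA) systems that reduce, for small states, to one stabilizable linear pair $(A,B)$, with no constraint active at the origin. We prove that such matrices exist if and only if every nonzero eigenvalue of the uncontrollable part of $(A,B)$ is semisimple and has an argument that is a rational multiple of $\pi$. If none of these eigenvalues is shared with the controllable part, and in particular if $(A,B)$ is controllable, the input weight can be prescribed arbitrarily. Otherwise, our construction uses a zero input weight. Necessity follows from the Borsuk–Ulam theorem and depends on the symmetry of the cost. If the range of $B$ is not $A$-invariant, then for every input weight, a suitable state weight together with a linear term gives finitely many pieces on every sublevel set, whatever the uncontrollable modes are.

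## I. Introduction

Polyhedral stage costs are a standard choice in the control of PWA systems, because the finite-horizon value function then has finitely many affine pieces. The infinite-horizon problem was studied through dynamic programming in [2], and for linear systems with gauge costs in [3]. Recently, Cordiano, He, and De Schutter [1] showed that its value function can have infinitely many pieces on a compact set. Their example is a stable Jordan block whose input is too expensive to use. They also proved that the number of pieces is finite on polyhedral subsets of sublevel sets if small states can be steered to the origin in one step and the input weight is small enough.

Hence, for one-step controllable plants, the difficulty disappears after retuning the cost. This leaves open whether retuning works for other plants, or whether some plants have a non-PWA value function for every choice of the cost matrices.

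Some related facts are known. Nonsmooth penalties can force arrival at the origin in finite time; see [4] for linear-programming predictive control and [5] for exactly controllable systems. Without an input, the value function is the support function of an infinite Minkowski sum of polytopes, and Strichartz and Wang [6] determined when such a sum is a polytope. With an input, the question is different, since the controller may use the controllable states to hide the uncontrollable ones from the cost. To our knowledge, no necessary and sufficient condition has been given in this case. This note makes the following contributions, for systems that are linear and stabilizable near the origin in the sense of Assumptions 1 and 2:

- We characterize the plants for which some $\ell_1$ or $\ell_\infty$ cost has a PWA value function (Proposition 2). As in [1], a zero input weight is allowed. We need it only when the controllable and uncontrollable parts share a nonzero eigenvalue. The sufficiency part extends the result of [1] on the value function from one-step controllability to the largest possible class.
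- We show that the obstruction comes from the symmetry of the norm. If $\operatorname{rank}[B\ \ AB]>\operatorname{rank}B$, it disappears once a linear term is allowed in the state cost (Proposition 3). The construction uses the invariant cone of a dominant positive mode, an idea from positive realization theory [7]. For linear value functions on cones, see also [8].

Section II states the problem, and Section III gives an example in which a Jordan block is hidden. Section IV contains the general results, and Section V concludes.

## II. Problem statement

As in [1], consider the system
$$x_{t+1}=A_ix_t+B_iu_t+f_i\quad\text{if }(x_t,u_t)\in\mathcal D_i,\tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The finitely many regions $\mathcal D_i$ are disjoint polyhedral sets, where strict inequalities are allowed, and $\mathcal D$ is their union. For a fixed $p\in\{1,\infty\}$, the stage cost is
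$$g(x,u)=q(x)+\|Ru\|_p,\qquad q(x)=\|Qx\|_p+c^\top x.\tag{2}$$
The matrices $Q$ and $R$ may have any number of rows. We call $(Q,c,R)$ *admissible* if $q(x)>0$ for all $x\ne0$. The costs of [1] are the admissible ones with $c=0$: there, $Q$ has full column rank and $R$ is arbitrary.

Let $J^\star_\infty(x_0)$ be the infimum of $\sum_{t\ge0}g(x_t,u_t)$ over the trajectories of (1) that stay in $\mathcal D$, and let $\mathcal X_C=\{x:J^\star_\infty(x)\le C\}$ for $C\ge 0$.

**Definition 1.** A function is *PWA* on a set if that set is a finite disjoint union of polyhedral sets on each of which the function is affine. A function is *polyhedral* if it is the maximum of finitely many linear functions.

**Assumption 1.** The origin is an interior point of a region $\mathcal D_j$ with $f_j=0$, and $(A,B):=(A_j,B_j)$ is stabilizable.

**Assumption 2.** Every $(x,u)\in\mathcal D$ with $x$ sufficiently small belongs to $\mathcal D_j$.

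Given Assumption 1, Assumption 2 holds for constrained linear systems and whenever the mode depends only on the state. It can be dropped from every statement below in which $R$ has full column rank.

Let $\mathcal R$ be the reachable subspace of $(A,B)$, and let $\mathcal N=\{x:A^nx\in\mathcal R\}$ be the subspace of states that can be steered to the origin. Choose a surjective linear map $\Pi:\mathbb R^n\to\mathbb R^d$ with kernel $\mathcal N$. Then
$$\Pi A=\Lambda\Pi,\qquad \Pi B=0,\tag{3}$$
where $\Lambda$ is invertible and Schur stable. It is the uncontrollable part of $(A,B)$ with its nilpotent blocks removed. We call $(A,B)$ *nonresonant* if $\Lambda$ and $A|_{\mathcal R}$ have no common eigenvalue. Our characterization uses the following condition:

**(S)** For some integer $k\ge1$, the matrix $\Lambda^k$ is diagonalizable with positive real eigenvalues.

Equivalently, $\Lambda$ is diagonalizable over $\mathbb C$ and the arguments of its eigenvalues are rational multiples of $\pi$. If $d=0$, as for controllable pairs, both (S) and nonresonance hold trivially.

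## III. Explicit example

We take the matrix from the example of [1], remove its input, and add one controlled state:
$$s_{t+1}=0.9s_t+u_t,\qquad \xi_{t+1}=A_0\xi_t,\qquad A_0=\begin{bmatrix}0.8&1\\0&0.8\end{bmatrix}.\tag{4}$$
There are no constraints. Here $\Lambda=A_0$, so (S) fails. One might expect the infinitely many pieces of $\sum_t\|A_0^t\xi\|_1$ found in [1] to reappear for every positive definite polyhedral cost. The next result shows that they need not. Write $x=(s,\xi)$, $D=\operatorname{diag}(1,10)$, and $[a]_+=\max\{a,0\}$.

**Proposition 1.** For system (4), take $R=1$ and the admissible state cost
$$q(x)=2.1\max\{|s|,\|D\xi\|_\infty\}-2s.$$
Then the value function is polyhedral:
$$J^\star_\infty(x)=q(x)+0.9s+2\big[\|DA_0\xi\|_\infty-0.9s\big]_+.$$

The proof is in the Appendix. The optimal input moves the state into the cone $s\ge\|D\xi\|_\infty$ and is zero afterwards. This cone is invariant, and the stage cost on it does not depend on $\xi$.

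**Remark 1.** A symmetric cost can hide the block on part of the state space. For $q(x)=\max\{|s|,\|D\xi\|_\infty\}$ and $R=10$, every trajectory costs at least $\sum_t(|s_t|+10|u_t|)\ge10|s_0|$. The zero input attains this bound on the two cones $\pm s_0\ge\|D\xi_0\|_\infty$. We will show by a topological argument that no symmetric cost can hide the block everywhere.

**Remark 2.** That conclusion needs the origin to be interior to a region. Replace the first equation of (4) by the continuous PWA law $s_{t+1}=0.9q(x_t)$, with $q$ as in Remark 1. Then $J^\star_\infty=10q$ is polyhedral.

## IV. Necessary and sufficient conditions for PWA structure

We begin with four lemmas, then prove the two main results, and end with an example.

### A. Preliminary lemmas

Let $V$ be the value function of the unconstrained system $x_{t+1}=Ax_t+Bu_t$ with an admissible cost (2). By stabilizability, $V$ is finite. It is convex, hence continuous, and positively homogeneous, and $V\ge q$.

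The first lemma reduces our question to $V$. Its entrance-time bound is the one used in [1] and [9].

**Lemma 1.** Under Assumptions 1 and 2, and for an admissible cost, the following are equivalent:

1. $J^\star_\infty$ is PWA on some neighborhood of the origin.
2. $V$ is polyhedral.
3. $J^\star_\infty$ is PWA on $\mathcal X_C$ for every $C\ge0$.

*Proof:* There is $\delta>0$ such that $(x,u)\in\mathcal D$ and $g(x,u)<\delta$ imply $(x,u)\in\mathcal D_j$. This is the only use of Assumption 2, and Assumption 1 suffices for it if $R$ has full column rank. Hence $J^\star_\infty\ge\min\{V,\delta\}$.

Conversely, in the linear problem we may take all inputs orthogonal to $\ker B\cap\ker R$. Since $Bu_t=x_{t+1}-Ax_t$, the norm of $(x_t,u_t)$ is then at most a constant times the total cost. Trajectories of small cost therefore stay in $\mathcal D_j$. Thus $J^\star_\infty=V$ on a box $\Omega$ around the origin. In particular, 3) implies 1).

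Assume 1). On each full-dimensional piece in $\Omega$, the function $V$ is linear by homogeneity, and this linear function is a global lower bound on $V$ by convexity. By continuity, $V$ is the maximum of these finitely many functions near the origin. By homogeneity, this holds everywhere, which gives 2).

Assume 2), and let $\eta=\inf_{x\notin\Omega}q(x)>0$. A trajectory of cost at most $C+1$ visits $\Omega$ at some time $\tau\le(C+1)/\eta$. Let $\tilde J(x_0)$ be the infimum of
$$\sum_{t<\tau}g(x_t,u_t)+V(x_\tau)$$
over all such $\tau$ and all feasible $\tau$-step trajectories of (1) with $x_\tau\in\Omega$. Then $\tilde J\ge J^\star_\infty$, with equality on $\mathcal X_C$, so $\mathcal X_C=\{\tilde J\le C\}$. The graph of $\tilde J$ over this set is defined by a first-order formula in finitely many linear inequalities. By Fourier–Motzkin elimination, it is a finite disjoint union of polyhedral sets. Each of these is a convex subset of a graph, so it is the graph of an affine function over its projection. This gives 3). $\square$

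The second lemma gives a test that does not require one-step controllability.

**Lemma 2.** Suppose that $\mathcal N=\mathbb R^n$ and $c=0$. Let $H:\mathcal R\to\mathcal R$ and $G:\mathcal R\to\mathbb R^m$ be linear maps, with $H$ nilpotent, such that for all $y\in\mathcal R$,
$$AHy+BGy=y,\qquad 2\|QHy\|_p+\|RGy\|_p\le\|Qy\|_p.\tag{5}$$
Then $V$ is polyhedral. Moreover, for every $R$ there are such maps $H,G$ and an invertible $Q$ satisfying (5).

*Proof:* Take any trajectory, and let $y=x_n$, which lies in $\mathcal R$. The states $z_t=H^{n-t}y$ and the inputs $v_t=GH^{n-t-1}y$ form a trajectory from $z_0=0$ to $z_n=y$. Summing the inequality in (5) over $y,Hy,\dots,H^{n-1}y$ gives
$$\sum_{t<n}g(z_t,v_t)=\sum_{k<n}\big(\|QH^{k+1}y\|_p+\|RGH^ky\|_p\big)\le\|Qy\|_p.$$
Hence $(x_t-z_t,u_t-v_t)$ steers $x_0$ to the origin in $n$ steps, at a cost of at most $\sum_{t<n}g(x_t,u_t)+\|Qx_n\|_p$. This does not exceed the original cost. Thus $V$ is the value of the $n$-step linear program with terminal constraint $x_n=0$, and is polyhedral.

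For existence, let $\mathcal R_0=\{0\}$ and $\mathcal R_k=A\mathcal R_{k-1}+\operatorname{im}B$. Choose a basis of $\mathcal R$ adapted to this increasing chain. Write each basis vector $b\in\mathcal R_k\setminus\mathcal R_{k-1}$ as $Ab'+Bu$ with $b'\in\mathcal R_{k-1}$, and set $Hb=b'$ and $Gb=u$. Extend both maps by zero on a complement of $\mathcal R$. Since $H$ is nilpotent, some invertible $Q_0$ satisfies $\|Q_0HQ_0^{-1}\|_p\le1/4$. Then $Q=LQ_0$ satisfies (5) for every $L>2\|RGQ_0^{-1}\|_p$. $\square$

Assumptions 3 and 4 of [1] imply $\mathcal N=\mathbb R^n$ and (5) with $H=0$.

For the next two lemmas, suppose that $c=0$ and that $V$ is polyhedral. Then $V$ is a norm, and $V=\max_{\ell\in\mathcal L}\ell$, where $\mathcal L=-\mathcal L$ is the finite set of its linear pieces. Let
$$I(x)=\{\ell\in\mathcal L:\ell(x)=V(x)\}.$$
We have $I(-x)=-I(x)$, and $I(x)$ contains a pair $\pm\ell$ only if $x=0$. We call finitely many points $x^i$ *compatible* if $\bigcap_iI(x^i)\neq\emptyset$. For compatible points and $\alpha_i>0$,
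$$V\Big(\sum_i\alpha_ix^i\Big)=\sum_i\alpha_iV(x^i),\qquad I\Big(\sum_i\alpha_ix^i\Big)=\bigcap_iI(x^i).\tag{6}$$

The minimum in the Bellman equation $V(x)=\min_u\{g(x,u)+V(Ax+Bu)\}$ is attained, since it is a linear program with finite value. We write $x\to y$ if $y=Ax+Bu$ for some minimizer $u$.

**Lemma 3.**

1. If the $x^i$ are compatible and $x^i\to y^i$, then the $y^i$ are compatible, and $\sum_i\alpha_ix^i\to\sum_i\alpha_iy^i$ for all $\alpha_i\ge0$.
2. There is an odd map $\varphi:\mathcal L\to\mathcal L$ such that $x\to y$ implies $\varphi(I(x))\subseteq I(y)$.

*Proof:* Let $u^i$ be the corresponding minimizers, and let $(x,u,y)=\sum_i\alpha_i(x^i,u^i,y^i)$. By sublinearity and (6),
$$V(x)\le g(x,u)+V(y)\le\sum_i\alpha_i\big(g(x^i,u^i)+V(y^i)\big)=\sum_i\alpha_iV(x^i)=V(x).$$
Hence $x\to y$ and $V(y)=\sum_i\alpha_iV(y^i)$. With all $\alpha_i=1$, this equality shows that every $\ell\in I(y)$ belongs to every $I(y^i)$. This proves 1).

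Fix $\ell\in\mathcal L$, and consider all $y$ such that $x\to y$ for some $x$ with $\ell\in I(x)$. By 1), any finitely many of the sets $I(y)$ intersect. Since $\mathcal L$ is finite, they all have a common element, which we call $\varphi(\ell)$. As $x\to y$ implies $-x\to-y$, we can choose $\varphi(-\ell)=-\varphi(\ell)$. $\square$

Since $\mathcal L$ is finite, there is $N\ge1$ such that $\psi=\varphi^N$ satisfies $\psi\circ\psi=\psi$. Write $x\rightsquigarrow y$ if $y$ is reached from $x$ by $N$ steps of $\to$. By induction, part 1) of Lemma 3 also holds for $\rightsquigarrow$. We call $e\ne0$ *periodic* if $e\rightsquigarrow\gamma e$ for some $\gamma>0$.

**Lemma 4.** The vectors $\Pi e$, with $e$ periodic, span $\mathbb R^d$.

*Proof:* For a nonempty $I\subseteq\mathcal L$, define the closed polyhedral cone
$$\mathcal C_I=\{y:\psi(I)\subseteq I(y)\}.$$
Any finitely many of its points are compatible. Since $\psi$ is odd, $\mathcal C_{-I}=-\mathcal C_I$ and $\mathcal C_{\mathcal L}=\{0\}$. Moreover:

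- (a) If $I\subseteq I'$, then $\mathcal C_{I'}\subseteq\mathcal C_I$.
- (b) If $x\rightsquigarrow y$, then $y\in\mathcal C_{I(x)}$, by Lemma 3.
- (c) If $y\in\mathcal C_I$ and $y\rightsquigarrow y'$, then $y'\in\mathcal C_I$, because $\psi(I)=\psi(\psi(I))\subseteq\psi(I(y))\subseteq I(y')$.

Let $\mathcal U$ be the set of all $x$ for which $\mathcal C_{I(x)}$ contains a periodic point. Then $\mathcal U=-\mathcal U$ and $0\notin\mathcal U$.

*Step 1: If $\Pi x\ne0$, then $x\in\mathcal U$.* By (b) and (3), the cone $\mathcal C_{I(x)}$ contains a point $y$ with $\Pi y=\Lambda^N\Pi x\ne0$. Let the columns of a matrix $Y$ be nonzero generators of this cone, so that $\Pi Y\ne0$. Choose a $\rightsquigarrow$-successor of each column. By (c), these successors are the columns of $YP$ for some square, entrywise nonnegative matrix $P$.

By (3), $\Pi YP=\Lambda^N\Pi Y$. Hence $\Pi YP^k=\Lambda^{kN}\Pi Y\ne0$ for all $k$, and the spectral radius $\gamma$ of $P$ is positive. By the Perron–Frobenius theorem, $P\alpha=\gamma\alpha$ for some nonzero $\alpha\ge0$. The point $e=Y\alpha\in\mathcal C_{I(x)}$ is nonzero by (6), and Lemma 3 gives $e\rightsquigarrow YP\alpha=\gamma e$.

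*Step 2: There is a continuous odd map $\sigma:\mathbb R^n\to\mathbb R^n$, with values in the span of the periodic points, such that $\sigma(\mathcal U)\subseteq\mathcal U$.* The finite family $\mathcal I=\{I(x):x\in\mathcal U\}$ is closed under negation, and its members satisfy $I\cap(-I)=\emptyset$. For each $I\in\mathcal I$, choose a periodic $e_I\in\mathcal C_I$, with $e_{-I}=-e_I$. Define
$$\sigma(x)=\sum_{I\in\mathcal I}\theta_I(x)e_I,\qquad \theta_I(x)=\min_{\ell\in\mathcal L\setminus I}\big(V(x)-\ell(x)\big).$$
This map is continuous, and it is odd because $\theta_{-I}(-x)=\theta_I(x)$. The coefficient $\theta_I(x)$ is nonnegative, and it is positive exactly when $I(x)\subseteq I$.

Let $x\in\mathcal U$. The point $e=e_{I(x)}$ has a positive coefficient. By (a), all points with a positive coefficient lie in $\mathcal C_{I(x)}$, so they are compatible. Hence $I(\sigma(x))\subseteq I(e)$ by (6). Since $e$ is periodic, (b) and (a) give $e\in\mathcal C_{I(e)}\subseteq\mathcal C_{I(\sigma(x))}$. Thus $\sigma(x)\in\mathcal U$.

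*Step 3: Conclusion.* Suppose that the span $\mathcal M$ of the vectors $\Pi e$ is not $\mathbb R^d$, and choose $z$ with $\Pi z\notin\mathcal M$. Define continuous odd maps $\Phi_k:\mathbb R^k\to\mathbb R^n$ by
$$\Phi_1(b)=bz,\qquad \Phi_{k+1}(a,b)=\sigma(\Phi_k(a))+bz,\qquad a\in\mathbb R^k,\ b\in\mathbb R.$$
We claim that $\Phi_k$ maps every nonzero vector into $\mathcal U$. For $k=1$, this is Step 1. For the induction step, if $b\ne0$, then $\Pi\Phi_{k+1}(a,b)\in\mathcal M+b\Pi z$ is nonzero, and Step 1 applies. If $b=0$, then $a\ne0$, and Step 2 applies.

Since $0\notin\mathcal U$, the map $\Phi_{n+1}$ has no zero on the unit sphere of $\mathbb R^{n+1}$. This contradicts the Borsuk–Ulam theorem [10, Thm. 2.1.1], by which every continuous odd map from that sphere to $\mathbb R^n$ has a zero. $\square$

### B. Main results

**Proposition 2.** Let Assumptions 1 and 2 hold, fix $p\in\{1,\infty\}$, and let $c=0$. The following are equivalent:

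1. For some admissible $Q,R$, the function $J^\star_\infty$ is PWA on a neighborhood of the origin.
2. For some admissible $Q,R$, the function $J^\star_\infty$ is PWA on every $\mathcal X_C$.
3. Condition (S) holds.

If (S) holds, one can take $R=0$ in 2). If, in addition, $(A,B)$ is nonresonant, one can take any prescribed $R$.

*Proof:* By Lemma 1, both 1) and 2) say that $V$ is polyhedral for some admissible $Q,R$.

*Part 1: Necessity of (S).* Let $V$ be polyhedral. If $e\rightsquigarrow\gamma e$, then $\Lambda^N\Pi e=\gamma\Pi e$ by (3). By Lemma 4, $\mathbb R^d$ therefore has a basis of eigenvectors of $\Lambda^N$ with positive eigenvalues.

*Part 2: Sufficiency of (S).* First let $(A,B)$ be nonresonant, and let $R$ be arbitrary. Each eigenvalue of $A|_{\mathcal N}$ is zero or an eigenvalue of $A|_{\mathcal R}$, so none is an eigenvalue of $\Lambda$. Hence $\mathcal N$ has an $A$-invariant complement. In the corresponding coordinates $x=(y,\xi)$, the system splits into a controlled system on $\mathcal N$ and the autonomous system $\xi_{t+1}=\Lambda\xi_t$.

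For the first system, Lemma 2 provides an invertible $Q_y$ with a polyhedral value function $V_y$. For the second, (S) provides a basis $h_1,\dots,h_d$ with $h_i^\top\Lambda^k=\gamma_ih_i^\top$ and $0<\gamma_i<1$. Take
$$q(x)=\|Q_yy\|_p+\sum_{i=1}^d|h_i^\top\xi|.$$
For $p=1$, this is $\|Qx\|_1$ with a square $Q$. For $p=\infty$, it is a polyhedral norm, so it equals $\|Qx\|_\infty$, where the rows of $Q$ are its linear pieces. The two problems decouple, and
$$V(x)=V_y(y)+\sum_{i=1}^d\frac1{1-\gamma_i}\sum_{t=0}^{k-1}|h_i^\top\Lambda^t\xi|$$
is polyhedral.

For a general pair, take $R=0$. Replacing $A$ by $A+BF$ then changes none of $V$, $\mathcal R$, $\mathcal N$, and $\Lambda$. If $F$ makes $A+BF$ nilpotent on $\mathcal R$, the new pair is nonresonant, and the previous case applies. $\square$

**Remark 3.** The proof also bounds the number of pieces from below. Let $N_0$ be the least common multiple of the cycle lengths of $\varphi$. Every sufficiently large multiple of $N_0$ can serve as $N$, so $\lambda^{N_0}>0$ for each eigenvalue $\lambda$ of $\Lambda$. If the order of $\lambda/|\lambda|$ is a prime power $\nu$, some cycle length is therefore divisible by $\nu$. In this case, every polyhedral $V$ arising from a cost with $c=0$ has at least $\nu$ pieces.

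We now allow $c\ne0$.

**Proposition 3.** Let Assumptions 1 and 2 hold, and fix $p\in\{1,\infty\}$.

1. If $\operatorname{rank}[B\ \ AB]>\operatorname{rank}B$, then for every $R$ there is an admissible $(Q,c,R)$ such that $J^\star_\infty$ is PWA on every $\mathcal X_C$.
2. If $\operatorname{rank}[B\ \ AB]=\operatorname{rank}B$ and $R=0$, then such $Q,c$ exist if and only if (S) holds.

*Proof:* By Lemma 1, it suffices to consider $V$. Parts 1–3 below prove 1), and Part 4 proves 2).

*Part 1: Creating a dominant mode.* We may assume $d\ge1$, since Proposition 2 covers $d=0$. We may also assume that $B$ is injective. To this end, restrict $u$ to a complement of $\ker B$ and replace the input cost by the polyhedral seminorm $r(u)=\min\{\|Ru'\|_p:Bu'=Bu\}$. This leaves $V$ unchanged.

Choose $\mu<1$ larger than the spectral radius of $\Lambda$ and not an eigenvalue of $A$. The inputs $u$ with $(\mu I-A)^{-1}Bu\in\operatorname{im}B$ form a proper subspace, since otherwise $\operatorname{im}B$ would be $A$-invariant. Choose $\bar u$ outside this subspace such that $r$ is linear near $\bar u$. Then $\bar x=(\mu I-A)^{-1}B\bar u$ satisfies
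$$A\bar x+B\bar u=\mu\bar x,\qquad\bar x\notin\operatorname{im}B.$$

Choose $F_0$ with $F_0\bar x=\bar u$. The pair $(A+BF_0,B)$ induces a pair on $\mathbb R^n/\mathbb R\bar x$ whose input matrix is injective. By the Brunovský form [11, Ch. 6], feedback and coordinate changes turn any such pair into one shift register per input and a decoupled autonomous part. We thus obtain coordinates $(w,\xi)$ on the quotient and a substitution $u=Fx+Tv$, with $T$ invertible and $F\bar x=\bar u$, such that
$$w_{i,1}^+=v_i,\qquad w_{i,l+1}^+=w_{i,l}\quad(1\le l<k_i),\qquad \xi^+=A_u\xi.$$
Here $+$ denotes the next time step, and $1\le k_i\le n-1$.

The eigenvalues of $A_u$ are uncontrollable eigenvalues of $(A,B)$, so their moduli are less than $\mu$. Hence $A_F=A+BF$ is Schur stable and has $\mu$ as a simple eigenvalue. Let $s$ be the coordinate given by the corresponding left eigenvector, normalized to be $1$ at $\bar x$. Then $x=(s,w,\xi)$ are coordinates on $\mathbb R^n$, with $\bar x=(1,0,0)$ and
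$$s^+=\mu s+\beta^\top v.$$
We have $\beta\ne0$, because $\mu$ is not an eigenvalue of $A$. After renumbering the inputs and rescaling the first input and its register, we may assume $\beta_1=1$.

*Part 2: The cost.* For $\kappa>0$, let $\|\xi\|_*=\kappa\max_{t\ge0}\mu^{-t}\|A_u^t\xi\|_\infty$. Only finitely many $t$ matter, so $\|\xi\|_*=\max_ih_i^\top\xi$ for a finite family $(h_i)$. Also, $\|A_u\xi\|_*\le\mu\|\xi\|_*$, so the cone
$$\mathcal K=\{(s,0,\xi):s\ge\|\xi\|_*\}$$
is $A_F$-invariant. As $\kappa$ grows, $\mathcal K$ shrinks to the ray through $\bar x$. Fix $\kappa$ so large that $r(Fx)$ is linear on $\mathcal K$.

Since $A_F$ is Schur stable, there is $L>0$ such that any two trajectories with the same initial state satisfy
$$\sum_t\big(|s_t-\hat s_t|+r(u_t-\hat u_t)\big)\le L\sum_t\|v_t-\hat v_t\|_1.\tag{7}$$
Define
$$q(x)=|s|+L\,\omega(x),\qquad \omega(x)=\|w\|_1+n\sum_i[h_i^\top\xi-s]_+.$$
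This function is positive for $x\ne0$. Since $[a]_+=(|a|+a)/2$, it has the form $\|Qx\|_1+c^\top x$. The first term is a polyhedral norm, so $q$ also has the form (2) for $p=\infty$.

*Part 3: Reduction to a finite problem.* Consider a trajectory of finite cost; subscripts on $s,\xi,v$ now denote time. Let $\delta=[\|\xi_1\|_*-s_1]_+$. Define a second trajectory from $x_0$ by
$$\hat v_0=v_0+(\delta,0,\dots,0)^\top,\qquad\hat v_t=0\quad(t\ge1).$$
Then $\Delta:=\sum_t\|v_t-\hat v_t\|_1=\delta+\sum_{t\ge1}\|v_t\|_1$.

Each value fed into register $i$ is counted exactly $k_i$ times in $\sum_t\|w_t\|_1$. Hence $\Delta$ is finite, and
$$\sum_t\|w_t\|_1-\sum_t\|\hat w_t\|_1\ge\sum_{t\ge1}\|v_t\|_1-(n-1)\delta.$$
Moreover, $\hat s_t\ge\|\xi_t\|_*$ for all $t\ge1$, so the second term of $\omega(\hat x_t)$ vanishes at these times. The second term of $\omega(x_1)$ is at least $n\delta$. Therefore
$$\sum_t\omega(x_t)-\sum_t\omega(\hat x_t)\ge\Delta.$$
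By (7), the second trajectory costs no more than the first.

We may thus restrict the minimization to $s_1\ge\|\xi_1\|_*$ and $v_t=0$ for $t\ge1$. Then the registers are empty at time $n$, and $x_t\in\mathcal K$ for all $t\ge n$. On $\mathcal K$, the stage cost $s+r(Fx)$ is a linear function $a^\top x$, so the cost from time $n$ onward is $a^\top(I-A_F)^{-1}x_n$. Hence $V(x_0)$ is the minimum over $v_0$ of a polyhedral function of $(x_0,v_0)$, subject to finitely many homogeneous linear inequalities. It follows that $V$ is polyhedral.

*Part 4: The case $\operatorname{rank}[B\ \ AB]=\operatorname{rank}B$ and $R=0$.* Sufficiency of (S) follows from Proposition 2. Conversely, let $V$ be polyhedral. Here $\mathcal R=\operatorname{im}B$, so at every step the input selects, at no cost, any point of the next coset of $\mathcal R$. Let $\bar q$ and $\bar V$ be the minima of $q$ and $V$ over these cosets. They are polyhedral and positive definite on $\mathbb R^n/\mathcal R$, and
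$$\bar V=\bar q+\bar V\circ\bar A,$$
where $\bar A$ is induced by $A$.

Restrict this identity to $\operatorname{im}\bar A^n$, on which $\bar A$ is similar to $\Lambda$. The two functions are then the support functions of full-dimensional polytopes $Z$ and $K$ with $K=Z+\Lambda^\top K$. This is the input-free situation of [6]. Every edge of a Minkowski summand is parallel to an edge of the sum, so $\Lambda^\top$ permutes the finitely many edge directions of $K$. These directions span $\mathbb R^d$, and some power of $\Lambda^\top$ fixes all of them. The square of that power is diagonalizable with positive eigenvalues, which gives (S). $\square$

### C. Example

Consider the plant of [1] with a one-step input delay and no constraints:
$$z_{t+1}=A_0z_t+w_t,\qquad w_{t+1}=u_t,\qquad g=\|z\|_1+\kappa\|w\|_1+\|Ru\|_1,$$
with $\kappa>0$. It is controllable, but not in one step, so the sufficient condition of [1] does not apply. The maps $H(z,w)=(0,z)$ and $G(z,w)=w$ satisfy (5) whenever $\|R\|_1\le\kappa\le1/2$. For these weights, the value function is polyhedral.

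A small $R$ alone is not enough. If $\kappa\ge\sum_t\|A_0^t\|_1=30$, the triangle inequality shows that the zero input is optimal from $(z,0)$, for every $R$. Then $J^\star_\infty(z,0)=\sum_t\|A_0^tz\|_1$, which has infinitely many pieces [1].

For system (4), in contrast, Proposition 2 shows that no $\ell_1$ or $\ell_\infty$ cost with $c=0$ gives a PWA value function near the origin, although the asymmetric cost of Proposition 1 does. Since $\operatorname{im}B$ is $A$-invariant in (4), this example also shows that the restriction $R=0$ in part 2) of Proposition 3 cannot be removed.

## V. Conclusions

Under Assumptions 1 and 2, the nonzero uncontrollable modes at the origin determine whether some $\ell_1$ or $\ell_\infty$ cost has a PWA value function. A nontrivial Jordan block or an irrational rotation among them rules out all such costs. When the range of $B$ is not $A$-invariant, a suitable asymmetric state cost removes this obstruction. We have not determined which input weights other than $R=0$ can be used with a symmetric cost when (S) holds and the pair is resonant.

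## Appendix

### Proof of Proposition 1

Let $b=\|DA_0\xi_0\|_\infty-0.9s_0$. For every $x$,
$$q(x)\ge0.1s+2\big[\|D\xi\|_\infty-s\big]_+,$$
with equality if $s\ge\|D\xi\|_\infty$. Along a trajectory of finite cost, $s_t$ and $u_t$ are absolutely summable, and (4) gives
$$0.1\sum_{t\ge1}s_t=0.9s_0+\sum_{t\ge0}u_t.$$
Apply the lower bound on $q$ for $t\ge1$, and keep its last term only at $t=1$. The total cost is then at least
$$q(x_0)+0.9s_0+\sum_{t\ge0}(u_t+|u_t|)+2[b-u_0]_+.$$
Since $u_t+|u_t|=2[u_t]_+$ and $[u_0]_++[b-u_0]_+\ge[b]_+$, this is at least $q(x_0)+0.9s_0+2[b]_+$.

Now take $u_0=[b]_+$ and $u_t=0$ for $t\ge1$. Since $\|DA_0D^{-1}\|_\infty=0.9$, we have $s_t\ge\|D\xi_t\|_\infty$ for all $t\ge1$. All the inequalities above are then equalities. $\square$
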